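# THE DISTANCE BETWEEN LOCAL POLYNOMIAL AND TRUNCATED TRIGONOMETRIC SERIES REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask how closely local polynomial projection of degree $p$ can imitate unpenalized trigonometric series regression when the kernel is free to be chosen. For a continuous positive design density on an interval, and a fixed degree and kernel satisfying a tail condition, the relative squared distance between the two smoother matrices has a large-sample limit that does not depend on the design. We show that the infimum of this limit over all nonnegative kernels and all cutoff frequencies is of exact order $p^{-2/3}$. Symmetric beta kernels attain this order when their exponent grows like $p^{2/3}$. The Gaussian kernel gives only $p^{-1/2}$, and for the Epanechnikov kernel the distance does not tend to zero. The order $p^{-2/3}$ is also the best possible for the equivalent kernel of ordinary local polynomial regression.

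*Key words and phrases:* Equivalent kernel, higher order kernel, lower bound, orthogonal polynomials, projection, sinc kernel, transfer function.

## 1. Introduction

Local polynomial regression (LPR) (Fan and Gijbels (1996)) and least squares regression on polynomials, sines and cosines (Eubank and Speckman (1990)) are two standard ways of fitting a curve. Huang and Chan (2014) linked them through the symmetric smoother matrix $H_p^*$ of local polynomial projection. They read $H_p^*$ as a penalized trigonometric series fit, and argued that in large samples the penalty disappears and a truncated series remains. In this paper we measure the distance between the two fits, and ask how small a good kernel can make it. The large-sample relative squared distance turns out to be at least a universal constant times $(p+1)^{-2/3}$, whatever nonnegative kernel is used. This order can be attained, but not by the Gaussian, uniform or Epanechnikov kernel.

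Section 2 recalls the projection and defines the distance, whose limit is found in Theorem 1. In Section 3, Theorem 2 treats Gaussian and beta kernels. The main result is Theorem 3 in Section 4, a lower bound for every probability density with $2p$ finite moments. It requires no symmetry, smoothness or compact support, and it covers ordinary LPR as well.

In the literature, Berlinet (1993) generated higher order kernels from the orthogonal polynomials of a density. The Gaussian and beta hierarchies, which approach the sinc kernel as the order grows, were studied by Wand and Schucany (1990) and Hansen (2005). Diekema and Koornwinder (2012) surveyed the associated filters and their transfer functions. Our upper bound balances window width against dispersion, and the same balance is known for wave packets in spin chains. Banchi et al. (2011) optimized a one-parameter family of chains, and Meier et al. (2024) obtained a relative timing error of order (chain length)$^{-2/3}$ from a continuum approximation and numerical search. We know of no earlier lower bound that holds over all kernels. Examples are in Section 5, some remarks in Section 6, and proofs in the Appendix.

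## 2. Local Polynomial Projection

Let $(X_l,Y_l)$, $l=1,\ldots,n$, be independent observations from $Y=m(X)+\varepsilon$, where $\varepsilon$ is independent of $X$ with mean zero and variance $\sigma^2$. Throughout, a *kernel* $K$ is a probability density with $\int u^{2p}K(u)\,du<\infty$. We write $K_h=K(\cdot/h)/h$ and $N=p+1$. The projection matrix of Huang and Chen (2008) is

$$H_p^*=\int H_x\,dx,\qquad H_x=W_xX_p(X_p^\top W_xX_p)^{-}X_p^\top W_x, \tag{2.1}$$

where $W_x=\mathrm{diag}\{K_h(X_l-x)\}$ and $X_p$ has entries $(X_l-x)^j$, $j=0,\ldots,p$. We integrate over the whole line, so that $\int W_x\,dx=I$ and the eigenvalues of $H_p^*$ lie in $[0,1]$.

### 2.1. Equivalent kernels

Let $\phi_0,\ldots,\phi_p$ be the orthonormal polynomials in $L^2(K)$, let $\Pi$ be the projection onto their span, and put $Q(u,v)=\sum_j\phi_j(u)\phi_j(v)$. Define

$$g_u(t)=Q(u,u+t)K(u+t),\qquad W^*(t)=\int g_u(t)K(u)\,du. \tag{2.2}$$

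Then $g_0$ is the equivalent kernel of ordinary LPR, and $W^*$ is that of the projection, computed for $p\le3$ in Huang and Chan (2014). Write $e_\omega(u)=e^{i\omega u}$ and $\hat g(\omega)=\int g\,e_\omega$. Since $\hat g_u(\omega)=e^{-i\omega u}(\Pi e_\omega)(u)$, the transfer function of the projection is

$$\lambda(\omega)=\widehat{W^*}(\omega)=\|\Pi e_\omega\|^2=\sum_{j=0}^p|\langle e_\omega,\phi_j\rangle|^2, \tag{2.3}$$

with norm and inner product taken in $L^2(K)$. It is even and continuous, takes values in $[0,1]$, and has $\lambda(0)=1$.

A series truncated at frequency $T$ has transfer function $\mathbf 1_T$, the indicator of $[-T,T]$, and equivalent kernel $s_T(t)=\sin(Tt)/(\pi t)$. The relative squared distances of $W^*$ and $g_0$ from $s_T$ are

$$\Delta_p(K,T)=\frac1{2T}\int(\lambda-\mathbf 1_T)^2d\omega,\qquad \Delta_p^0(K,T)=\frac1{2T}\int|\hat g_0-\mathbf 1_T|^2d\omega. \tag{2.4}$$

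### 2.2. Shrinking, not truncating

Let $F_k$ be the hat matrix for least squares regression on $1,x,\ldots,x^p$ and $\cos(2\pi jx)$, $\sin(2\pi jx)$, $1\le j\le k$. Conditions (A) in the Appendix ask for a continuous positive design density $f$ on $[0,1]$, a fixed $p$, a fixed bounded kernel with light enough tails, $h\to0$ and $nh\to\infty$. Let $\mathbf v_j$ have elements $\{nf(X_l)\}^{-1/2}e^{2\pi ijX_l}$, and let $\dagger$ denote conjugate transpose.

**Theorem 1.** *Under Conditions* (A), *the following limits hold in probability.*

(a) *If $2\pi jh\to\omega\in\mathbb R$, then $\mathbf v_j^\dagger H_p^*\mathbf v_j\to\lambda(\omega)$.*

(b) *If $2\pi kh\to T\in(0,\infty)$, then*

$$\frac{\mathrm{tr}\{(H_p^*-F_k)^2\}}{\mathrm{tr}(F_k)}\to\Delta_p(K,T). \tag{2.5}$$

Multiplied by $\sigma^2$, the numerator of (2.5) is the total conditional variance of the difference between the two fits, and the denominator is that of the series fit. The numerator thus gives a lower bound for their expected squared difference for every $m$.

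By part (a), frequencies of order $1/h$ are shrunk by $\lambda(\omega)$, which corresponds to the penalty weight $1/\lambda(\omega)-1$. This corrects Theorem 4(c) of Huang and Chan (2014), according to which all such frequencies are removed.

## 3. A Higher Degree Is Not Enough

One might expect the shrinkage to become a truncation as $p$ increases. Whether it does depends on the kernel. For $\nu\ge1/2$, let

$$B_\nu(u)\propto(1-u^2)^{\nu-1/2},\qquad |u|<1.$$

The uniform, Epanechnikov and biweight kernels have $\nu=1/2$, $3/2$ and $5/2$.

**Theorem 2.**

(a) *For the Gaussian kernel, $\inf_T\Delta_p(K,T)\sim(\sqrt2-1)/(2\sqrt{\pi N})$ as $p\to\infty$.*

(b) *Let $K=B_\nu$ with $\nu$ fixed, let $U$ have density $K$, and put $\lambda_\infty(s)=P\{(1-U^2)^{-1/2}>s\}$. As $p\to\infty$, $\lambda(ps)\to\lambda_\infty(s)$ for $s>0$, and*

$$\inf_T\Delta_p(B_\nu,T)\to\inf_{t>0}\frac1t\int_0^\infty(\lambda_\infty-\mathbf 1_t)^2ds>0. \tag{3.1}$$

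(c) *For all $p\ge0$ and $\nu\ge1/2$, with $T^2=N(N+2\nu)$,*

$$\Delta_p(B_\nu,T)\le2\Big(\frac3{4\nu^2}+\frac{2\nu+1}{T^2}\Big)^{1/2}+\frac1{2\nu}. \tag{3.2}$$

*For $\nu=N^{2/3}$ this is at most $5N^{-2/3}$.*

(d) *For all $p\ge0$, $\Delta_p^0(B_1,T)\le3N^{-2/3}$, where $T$ is whichever of $p+1$ and $p+2$ is even.*

The terms in (3.2) have a simple interpretation. The window $B_\nu$ has width about $\nu^{-1/2}$, which blurs frequencies by about $\nu^{1/2}$, a fraction $\nu^{1/2}/p$ of the cutoff. At position $u$, the fitted polynomials can follow frequencies up to about $p(1-u^2)^{-1/2}$, and this varies by a fraction $1/\nu$ across the window. The projection uses the fitted polynomial at every position, so it averages different cutoffs. Ordinary LPR uses only $u=0$, which is why a fixed kernel suffices in (d).

## 4. The Smallest Distance

### 4.1. No kernel does better

Theorem 2 leaves open whether some other weight, perhaps asymmetric, multimodal or very rough, could remove the variation in the cutoff at a lower cost. The next result shows that none improves the order.

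**Theorem 3.** *There is an absolute constant $c>0$ such that, for every $p\ge0$, every $T>0$, and every probability density $K$ with a finite moment of order $2p$,*

(a) $\Delta_p(K,T)\ge c\,(p+1)^{-2/3}$;

(b) $\Delta_p^0(K,T)\ge c\,(p+1)^{-2/3}$.

Together with Theorem 2(c) and (d), this gives

$$cN^{-2/3}\le\inf_{K,T}\Delta_p(K,T)\le5N^{-2/3},\qquad cN^{-2/3}\le\inf_{K,T}\Delta_p^0(K,T)\le3N^{-2/3}. \tag{4.1}$$

The proof rests on the transform $\int tg_u(t)(t-z)^{-1}dt$, which would equal $e^{iz}$ if $g_u$ were $s_1$. Because $K\ge0$, the transform has no zeros in the upper half-plane, and it decays no faster than a power determined by $p$. We show that such a function cannot stay close to $e^{iz}$ beyond distances of order $p^{2/3}$, which gives (b). Part (a) needs more, since the errors of the individual $g_u$ could cancel in the average (2.2). A sharp inequality for $Q$ limits this cancellation.

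### 4.2. Extension

The proof of (b) uses only the following properties of the real function $g=g_0$:

$$\int(1+|t|^p)|g|<\infty,\qquad \int R\,g=R(0)\ \text{ for all polynomials } R \text{ of degree}\le p,\qquad qg\ge0, \tag{4.2}$$

where $q$ is some nonzero real polynomial of degree at most $p$. The bound therefore holds for every equivalent kernel that reproduces polynomials of degree $p$ and changes sign at most $p$ times, including boundary kernels. For discrete weights, Sidorenko and Riedel (1993) showed that these two properties characterize LPR.

## 5. Examples

When $\lambda$ decreases on $(0,\infty)$, differentiating (2.4) shows that the best cutoff satisfies

$$\int_0^\infty\lambda^2=2\int_0^T\{\lambda(\omega)-\lambda(T)\}\,d\omega,\qquad \Delta_p(K,T)=1-2\lambda(T). \tag{5.1}$$

The same equations apply to $\lambda_\infty$ in (3.1).

1. *Gaussian Kernel.* For local linear projection, $\lambda(\omega)=(1+\omega^2)e^{-\omega^2}$. Then (5.1) gives $T\approx1.35$ and a distance of about $0.086$. The approximation in Theorem 2(a) is already close, at $0.083$.

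2. *Uniform Kernel.* Here $\int_0^\infty\lambda_\infty^2=\pi-2$. With $t=(1-a^2)^{-1/2}$, (5.1) becomes $2\arcsin a=\pi-2$. The limit in (3.1) is $2\cos1-1\approx0.081$.

3. *Epanechnikov Kernel.* Now (5.1) reads $\tfrac32\{a(1-a^2)^{1/2}+\arcsin a\}=3\pi/4-13/10$, so $a\approx0.360$. The limit in (3.1) is $3a-a^3-1\approx0.033$.

## 6. Concluding Remarks

Under Conditions (A), local polynomial projection remains a shrinkage estimator in large samples, and (4.1) gives the order of its closest approach to a truncated series. The constant $c$ from our proof is very small, and the best constants are not determined. Theorem 1 lets $n\to\infty$ with $p$ and $K$ fixed, so it does not cover degrees that grow with $n$. We also do not know whether Theorem 3(a) extends to the two-step estimators of Huang and Chan (2014) that use a different kernel in the second step.

## Appendix

**Conditions (A).**

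(A1) The $X_l$ have a density $f$ on $[0,1]$ that is continuous and positive there.

(A2) The degree $p$ and the kernel $K$ are fixed, and $\sup_u(1+|u|)^{2p+2}K(u)<\infty$.

(A3) $h\to0$ and $nh\to\infty$.

### Proof of Theorem 1

Fix $x\in(0,1)$ and put $U_l=(X_l-x)/h$. Suppose $a_n\to a$ pointwise, with $|a_n|$ below a fixed bounded integrable function. Computing the mean and variance gives

$$(nh)^{-1}\sum_la_n(U_l)\to f(x)\int a\quad\text{in probability}. \tag{A.1}$$

With $\phi=(\phi_0,\ldots,\phi_p)^\top$, it follows that $\Gamma_x=(nh)^{-1}\sum_lK(U_l)\phi(U_l)\phi(U_l)^\top\to f(x)I$. Also

$$(H_x)_{ll'}=(nh^2)^{-1}K(U_l)K(U_{l'})\,\phi(U_l)^\top\Gamma_x^{-}\phi(U_{l'}).$$

(a) By (A.1) and (2.3), $\mathbf v_j^\dagger H_x\mathbf v_j\to\lambda(\omega)$. This variable lies between $0$ and $n^{-1}\sum_lK_h(X_l-x)/f(X_l)$. The upper bound has a uniformly bounded second moment, and the integral of its mean over $x\notin[0,1]$ tends to zero. Integrating in $x$ proves (a), with convergence in mean.

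(b) We have $h\,\mathrm{tr}(H_p^{*2})=\iint h^2\,\mathrm{tr}(H_xH_{x+ht})\,dt\,dx$. For $x\in(0,1)$, (A.1) shows that the integrand tends to

$$\sum_{j,j'}\Big\{\int(K\phi_j)(u)(K\phi_{j'})(u-t)\,du\Big\}^2,$$

whose integral over $t$ is $(2\pi)^{-1}\int\lambda^2$ by Plancherel's theorem. Write $H_x=W_x^{1/2}\Pi_xW_x^{1/2}$, where $\Pi_x$ is an orthogonal projection of rank at most $N$. The integrand is then at most $N\sup_uK(u)K(u-t)$, which is integrable in $t$ by (A2). For $x\notin[0,1]$, use $\mathrm{tr}(H_xH_p^*)\le\mathrm{tr}(H_x)\le N\max_lK_h(X_l-x)$, whose integral over that region is bounded. Hence

$$h\,\mathrm{tr}(H_p^{*2})\to(2\pi)^{-1}\int\lambda^2. \tag{A.2}$$

Put $d=2k+1$, so that $dh\to T/\pi$, and let $V=(\mathbf v_{-k},\ldots,\mathbf v_k)$. Part (a) holds along every convergent sequence of frequencies, so $E|\mathbf v_j^\dagger H_p^*\mathbf v_j-\lambda(2\pi jh)|\to0$ uniformly in $|j|\le k$. Thus $d^{-1}\mathrm{tr}(H_p^*VV^\dagger)\to(2T)^{-1}\int_{-T}^T\lambda$.

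In the Frobenius norm, $E\|V^\dagger V-I\|_F^2\le d^2/(n\min f)=o(d)$. Hence $\|V\|_F^2$ and $\|VV^\dagger\|_F^2$ are both $d+o_P(d)$. With (A.2), we obtain $d^{-1}\|H_p^*-VV^\dagger\|_F^2\to\Delta_p(K,T)$.

It remains to replace $VV^\dagger$ by $F_k$. Let $\tau$ be a trigonometric polynomial of degree $k_0$. For $|j|\le k-k_0$,

$$\|(I-F_k)\mathbf v_j\|^2\le n^{-1}\sum_l|f(X_l)^{-1/2}-\tau(X_l)|^2,$$

and the choice of $\tau$ makes the mean of the right side arbitrarily small. The other $2k_0$ columns of $V$ have bounded norm, so $\|(I-F_k)V\|_F^2=o_P(d)$. Since $d\le\mathrm{tr}(F_k)\le d+p$ almost surely when $n\ge d$,

$$\|F_k-VV^\dagger\|_F^2=\mathrm{tr}(F_k)-2\|V\|_F^2+2\|(I-F_k)V\|_F^2+\|VV^\dagger\|_F^2=o_P(d).\qquad\square$$

### Proof of Theorem 2

(a) For Hermite polynomials, $|\langle e_\omega,\phi_j\rangle|^2=e^{-\omega^2}\omega^{2j}/j!$. Hence $\lambda(\omega)=P(Z>|\omega|)$, where $Z>0$ and $Z^2$ is Gamma$(N,1)$. With $Z'$ an independent copy,

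$$T\Delta_p(K,T)=E|Z-T|-\tfrac12E|Z-Z'|.$$

Now $Z-\sqrt N$ converges in law to a centered normal variable $\zeta$ of variance $1/4$, and $E(Z-\sqrt N)^2\le1$. So, uniformly in $T$, the right side equals $E|\zeta-(T-\sqrt N)|-1/(2\sqrt\pi)+o(1)$. The main term is smallest at $T=\sqrt N$, where it is $(\sqrt2-1)/(2\sqrt\pi)$. For $T>\sqrt N+N^{1/4}$, $\Delta_p$ is at least of order $N^{-1/4}$. This proves (a).

For $K=B_\nu$ we use two facts. First, the operator $\mathcal L=-(1-u^2)\partial_u^2+(2\nu+1)u\,\partial_u$ is symmetric in $L^2(K)$ on smooth functions, and

$$\mathcal L\phi_j=j(j+2\nu)\phi_j,\qquad \mathcal Le_\omega=\{\omega^2(1-u^2)+i(2\nu+1)\omega u\}e_\omega. \tag{A.3}$$

Second, Gegenbauer's expansion and the Weber–Schafheitlin integral (Watson (1944, Secs. 11.5 and 13.41)) state that, for $\omega>0$,

$$|\langle e_\omega,\phi_j\rangle|^2=\nu(\nu+j)\frac{\Gamma(\nu)^2\Gamma(2\nu+j)}{\Gamma(2\nu)\,j!}\Big(\frac2\omega\Big)^{2\nu}J_{\nu+j}(\omega)^2,$$

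$$\int_0^\infty\Big(\frac2\omega\Big)^{2\nu}J_{\nu+j}(\omega)^2d\omega=\frac{\Gamma(2\nu)\Gamma(j+\frac12)}{\Gamma(\nu+\frac12)^2\Gamma(2\nu+j+\frac12)}.$$

Because $\nu+j=(j+\frac12)(2\nu+j)-j(2\nu+j-\frac12)$, the sum over $j\le p$ telescopes. With $\rho(x)=\Gamma(x+\frac12)/\Gamma(x)$, the result is

$$\int_0^\infty\lambda=\nu^{-1}\rho(\nu+\tfrac12)^2\,\rho(N)\,\rho(N+2\nu-\tfrac12). \tag{A.4}$$

(b) Give the value $j(j+2\nu)/\omega^2$ probability $|\langle e_\omega,\phi_j\rangle|^2$, $j\ge0$. By (A.3), the $l$-th moment of this law is $\omega^{-2l}\langle\mathcal L^le_\omega,e_\omega\rangle$, which tends to $E(1-U^2)^l$ as $\omega\to\infty$. The law therefore converges to that of $1-U^2$, and $\lambda(ps)\to\lambda_\infty(s)$. By (A.4),

$$\int_0^\infty\lambda(ps)\,ds\to\nu^{-1}\rho(\nu+\tfrac12)^2=E(1-U^2)^{-1/2}=\int_0^\infty\lambda_\infty.$$

Scheffé's lemma gives convergence in $L^1$. Hence $\Delta_p(K,pt)$ converges uniformly on $t\ge1/2$ to the function minimized in (3.1). That function is continuous and positive, and tends to $1$ as $t\to\infty$. Values $t<1/2$ do not affect the limit, since there $\Delta_p(K,pt)\ge2\int_{1/2}^1\lambda(ps)^2ds\to1$.

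(c) The second and fourth moments of $B_\nu$ are $\mu_2=1/(2\nu+2)$ and $\mu_4=3/\{(2\nu+2)(2\nu+4)\}$. Let $b$ be the square root in (3.2). For $j>p$ we have $j(j+2\nu)\ge T^2$. So for $0<\omega<T$, (A.3) gives

$$(T^2-\omega^2)^2\{1-\lambda(\omega)\}\le\|(\mathcal L-\omega^2)e_\omega\|^2=\omega^4\mu_4+(2\nu+1)^2\omega^2\mu_2\le b^2T^2\omega^2.$$

Thus $1-\lambda(\omega)\le\min[1,\,b^2T^2/\{4(T-\omega)^2\}]$, and $\int_0^T(1-\lambda)\le bT$. Log-convexity of $\Gamma$ gives $\rho(x)\le\sqrt x$, so $\int_0^\infty\lambda\le\{1+1/(2\nu)\}T$ by (A.4). Now (3.2) follows from

$$T\Delta_p(K,T)\le\int_0^\infty|\lambda-\mathbf 1_T|=2\int_0^T(1-\lambda)+\int_0^\infty\lambda-T.$$

For $\nu=N^{2/3}$, $b^2\le(15/4)N^{-4/3}$, which gives the stated constant.

(d) The $\phi_j$ are the Chebyshev polynomials of the second kind. The Christoffel–Darboux formula gives $g_0(t)=\sin(T\arcsin t)/(\pi t)$ for $|t|\le1$. As $|\arcsin t-t|\le|t|^3$ there, $|g_0(t)-s_T(t)|\le\min(2,T|t|^3)/(\pi|t|)$ on the whole line. Integration yields

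$$\Delta_p^0(B_1,T)=\frac\pi T\int(g_0-s_T)^2\le\frac{48}{5\pi\,2^{1/3}}\,T^{-2/3}\le3N^{-2/3}.\qquad\square$$

### Two lemmas

Write $z=x+iy$, and let $P_y(x)=y/\{\pi(x^2+y^2)\}$ be the Poisson kernel. We use repeatedly that $P_y*P_r=P_{y+r}$ and $P_y\le\max(y/r,r/y)P_r$. The first lemma adapts a classical argument on functions of the second kind in the moment problem (see Akhiezer (1965)).

**Lemma 1.** *If $g$ satisfies* (4.2), *then $C_g(z)=\int tg(t)(t-z)^{-1}dt$ has no zeros in $y>0$, and $|C_g(iy')|\ge(y/y')^{p+2}|C_g(iy)|$ for $y'\ge y>0$.*

*Proof.* The polynomial $R(t)=t\{q(t)-q(z)\}/(t-z)$ has degree at most $p$ and vanishes at $0$, so $\int Rg=0$. Hence

$$\Phi(z):=zq(z)C_g(z)=\int\frac{tz}{t-z}\,q(t)g(t)\,dt,\qquad \mathrm{Im}\,\Phi(z)=y\int\frac{t^2q(t)g(t)}{|t-z|^2}\,dt>0.$$

Neither $C_g$ nor $q$ can vanish in $y>0$, and so the zeros of $q$ are real. In passing from $iy$ to $iy'$, $|zq(z)|$ therefore grows by a factor of at most $(y'/y)^{p+1}$. Differentiating under the integral gives $|\Phi'|\le\mathrm{Im}\,\Phi/y\le|\Phi|/y$, so $|\Phi(iy')|\ge(y/y')|\Phi(iy)|$. $\square$

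**Lemma 2.** *There is an absolute constant $\eta>0$ with the following property. Let $C$ be analytic, free of zeros, and $O(1+|z|)$ on $y\ge0$. Suppose $|C(2iy)|\ge2^{-M}|C(iy)|$ for all $y>0$, where $M\ge1$. If $L\ge1$ is a power of two and*

$$\int\log\{1+|C(x)-e^{ix}|\}P_r(x)\,dx\le\eta,\qquad r=1,2,4,\ldots,L, \tag{A.5}$$

*then $L\le64M^{2/3}$.*

*Proof.* Take $\eta\le1/8$. Let $b(x)$ be the logarithm in (A.5), and let $\Psi\ge0$ be the Poisson integral of $b(x)+b(-x)$. Then

$$\Psi(iy)\le4\eta\quad(\tfrac12\le y\le2L),\qquad \Psi(iy)\le2\eta y\quad(y\ge1).$$

Put $\tilde C(z)=C(z)\overline{C(-\bar z)}$ and $G(z)=\tilde C(z)e^{-2iz}$. On the real line, $1+|G-1|\le e^\Psi$. The function $\log(1+|\tilde C-e^{2iz}|)$ is subharmonic with logarithmic growth, so the Phragmén–Lindelöf principle gives

$$1+|\tilde C(z)-e^{2iz}|\le e^{\Psi(z)},\qquad y\ge0. \tag{A.6}$$

Consequently $\chi=\Psi-\log|\tilde C|$ is nonnegative, harmonic, and even in $x$. By the Herglotz representation,

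$$\chi(z)=y\Big\{\alpha+\int|t-z|^{-2}\,d\tau(t)\Big\}$$

for some $\alpha\ge0$ and some symmetric positive measure $\tau$. Let $\kappa(s)=\chi(is)/s$. It is a nonincreasing convex function of $s^2$. Averaging the integrand over $\pm t$ and using the convexity of the reciprocal, we get

$$\chi(z)\ge y\,\kappa(|z|). \tag{A.7}$$

We claim that, for a small enough absolute $\eta$,

$$|\chi(ir)-2r|=\big|\Psi(ir)-\log|G(ir)|\big|\le1,\qquad r=\tfrac12,1,2,\ldots,2L. \tag{A.8}$$

As $\Psi(ir)\le1/2$, it suffices to show $|G(ir)-1|\le1/4$. For $r=1/2$ and $r=1$, (A.6) gives $|G(ir)-1|\le e^2(e^{4\eta}-1)$, which is enough.

Suppose (A.8) holds at $r/2$ and $r$, where $1\le r\le L$. Then $\kappa(r)\ge2-1/r$ and $\kappa(r/2)-\kappa(r)\le3/r$. Monotonicity and convexity give

$$\kappa(s)\ge2-\frac1r-\frac{4s^2}{r^3},\qquad s>0. \tag{A.9}$$

On the half-disc $|z|\le4r$, (A.7) and (A.9) yield $\log|G|-\Psi=2y-\chi\le260$. So the subharmonic function

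$$v=\log|G-1|-(1+\eta^{-1})\Psi$$

is at most $261$ there. On the diameter,

$$\log|G-1|-\Psi\le\log(1-e^{-\Psi})\le\log\Psi\le\log\eta+\Psi/\eta,$$

so $v\le\log\eta$. Seen from $2ir$, the diameter has harmonic measure $1-(4/\pi)\arctan(1/2)>1/3$. The two-constants theorem (Ransford (1995, Sec. 4.3)) gives $v(2ir)\le261+\frac13\log\eta$. Therefore $|G(2ir)-1|\le e^{266}\eta^{1/3}$. This bound does not depend on $r$, and (A.8) follows by induction.

We may assume $L\ge64$. Put $s=L^{3/2}/8\ge L$. By (A.9) with $r=L$, $\kappa(2s)\ge7/4-1/L$, while $\kappa(s)\le\kappa(L)\le2+1/L$. Hence

$$s\le\chi(2is)-\chi(is)\le\Psi(2is)+2M\log2\le s/2+2M\log2.$$

Thus $L^{3/2}\le32M\log2$, which proves the lemma. $\square$

### Proof of Theorem 3

Below, $\lesssim$ hides only absolute constants. By rescaling $K$ we take $T=1$. Each $g_u$ satisfies (4.2) with $q(t)=Q(u,u+t)$. Put

$$D_u(z)=C_{g_u}(z+i)-e^{i(z+i)}.$$

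Since $C_{g_u}(z)=1+z\int g_u(t)(t-z)^{-1}dt$ and $(t-z)^{-1}=i\int_0^\infty e^{i\omega(z-t)}d\omega$,

$$D_u(z)=i(z+i)\int_0^\infty\{\hat g_u(-\omega)-\mathbf 1_1(\omega)\}e^{i\omega(z+i)}d\omega. \tag{A.10}$$

By Lemma 1, $C(z)=e\,C_{g_u}(z+i)$ meets the assumptions preceding (A.5), with $M=p+2$. Let $L$ be the power of two in $(64M^{2/3},128M^{2/3}]$. By Lemma 2, (A.5) must fail. As $\log(1+ea)\le2\sqrt a$,

$$\sum_{r=1,2,4,\ldots,L}\int|D_u(x)|^{1/2}P_r(x)\,dx\ge\frac\eta2\qquad\text{for every }u. \tag{A.11}$$

Let $\gamma=2\Delta_p(K,1)$ in part (a) and $\gamma=2\Delta_p^0(K,1)$ in part (b). We may assume $\gamma<\infty$, and must show that $\gamma L$ exceeds a positive absolute constant.

**Part (b).** By (A.10) and Plancherel's theorem, $\int|D_0(x)|^2(1+x^2)^{-1}dx\le2\pi\gamma$. For $r\ge1$ we have $(1+x^2)P_r(x)\le r/\pi$, so $\int|D_0|^2P_r\le2\gamma r$. At $u=0$, the sum in (A.11) is therefore $\lesssim(\gamma L)^{1/4}$, which proves (b).

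**Part (a).** We shall show that, for $1\le r\le1/\gamma$,

$$I(r):=\iint|D_u(x)|^{1/2}P_r(x)K(u)\,dx\,du\lesssim(\gamma r)^{1/16}+e^{-r}. \tag{A.12}$$

This suffices. Let $r_0$ be a power of two, and use $I(r)\le(r_0/r)I(r_0)$ for $r\le r_0$. If $\gamma\max(r_0,L)\le1$, then integrating (A.11) against $K$ gives

$$\eta\lesssim r_0e^{-r_0}+r_0(\gamma r_0)^{1/16}+(\gamma L)^{1/16}.$$

Fix $r_0$ to be a large absolute constant. The inequality then fails whenever $\gamma L$, and with it $\gamma$, is below a small absolute constant.

To prove (A.12), put $\delta=(\gamma r)^{1/4}\le1$ and $\bar K=K*P_r$.

*Step 1: $K$ is nearly flat after smoothing.* For $0<w\le1$ and $|\xi|\ge w$, let $\Lambda_{\xi,w}$ have Fourier transform $(1-|\omega-\xi|/w)_+$. Its $L^1$ norm is $1$. We first show that

$$\|\Lambda_{\xi,w}*K\|_1\le2(\gamma/w)^{1/4}. \tag{A.13}$$

By conjugation, take $\xi\ge w$. Let $A=[1-w,1]$ and $A'=A+\xi\subset[1,\infty)$. Put $a_x(u)=\int_Ae^{i\omega(x-u)}d\omega$, and define $a_x'$ likewise from $A'$. Then

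$$2\pi w(\Lambda_{\xi,w}*K)(x)=\langle a_x,a_x'\rangle=\langle(I-\Pi)a_x,a_x'\rangle+\langle a_x,\Pi a_x'\rangle.$$

Plancherel's theorem for $L^2(K)$-valued functions gives $\int\|a_x\|^2dx=\int\|a_x'\|^2dx=2\pi w$ and

$$\int\|(I-\Pi)a_x\|^2dx=2\pi\int_A(1-\lambda),\qquad \int\|\Pi a_x'\|^2dx=2\pi\int_{A'}\lambda.$$

Each of the last two quantities is at most $2\pi(w\gamma)^{1/2}$. The Cauchy–Schwarz inequality now gives (A.13).

Next let $\psi\in L^1$ satisfy $\hat\psi(0)=0$ and $\sum_{j\in\mathbb Z}|\hat\psi(j)|\lesssim1$. Suppose the total variations of $\hat\psi$ and $\hat\psi'$ are $\lesssim1$ and $\lesssim r$, respectively. Linear interpolation of $\hat\psi$ on successive dyadic grids (the Faber–Schauder expansion) gives

$$\psi=\sum_{j\ne0}\hat\psi(j)\Lambda_{j,1}+\sum_{w=\frac12,\frac14,\ldots}\ \sum_{\xi/w\text{ odd}}\Big\{\hat\psi(\xi)-\frac{\hat\psi(\xi-w)+\hat\psi(\xi+w)}2\Big\}\Lambda_{\xi,w}.$$

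The coefficients at level $w$ have absolute sum $\lesssim\min(1,wr)$, so the series converges in $L^1$. By (A.13),

$$\|\psi*K\|_1\lesssim\sum_{w=1,\frac12,\ldots}\min(1,wr)(\gamma/w)^{1/4}\lesssim\delta.$$

This applies to $\psi_1(t)=e^{-it}P_1(t)-e^{-1}P_r(t)$ and to $rP_r'$, whose transforms are $e^{-|\omega-1|}-e^{-1-r|\omega|}$ and $-ir\omega e^{-r|\omega|}$. Hence $\|\psi_1*K\|_1\lesssim\delta$ and $r\|\bar K'\|_1\lesssim\delta$. Define

$$\Theta(x,x_0)=|(\psi_1*K)(x)|+|\bar K(x)-\bar K(x_0)|.$$

Since $\int P_1(x-v)e^{iv}K(v)\,dv=e^{ix}\{e^{-1}\bar K(x)+(\psi_1*K)(x)\}$, we have for all $u$, $x$ and $x_0$,

$$\Big|\int P_1(x-v)\sin(v-u)K(v)\,dv-e^{-1}\sin(x-u)\bar K(x_0)\Big|\le\Theta(x,x_0). \tag{A.14}$$

Moreover, $\|\bar K(\cdot+t)-\bar K\|_1\le\min(2,|t|\,\|\bar K'\|_1)\lesssim(\delta|t|/r)^{1/2}$, so

$$\iint\Theta(x,x_0)P_r(x-x_0)\,dx\,dx_0\lesssim\delta^{1/2}. \tag{A.15}$$

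*Step 2: a sharp inequality for $Q$.* Put $S(u,v)=\pi(v-u)Q(u,v)$, and define the probability measures

$$\mu_{x_0}(du)=P_r(u-x_0)K(u)\,du/\bar K(x_0).$$

For $z=x_0+ir$, let $\beta(u)=(u-z)/(u-\bar z)$. Multiplication by $\beta$ is unitary on $L^2(K)$. It maps the $p$-dimensional space of polynomials of degree at most $p$ that vanish at $\bar z$ into the range of $\Pi$. Thus $\sum_{j,j'}|\langle\beta\phi_j,\phi_{j'}\rangle|^2\ge p$, and

$$\iint Q(u,v)^2|\beta(u)-\beta(v)|^2K(u)K(v)\,du\,dv=2N-2\sum_{j,j'}|\langle\beta\phi_j,\phi_{j'}\rangle|^2\le2.$$

As $|\beta(u)-\beta(v)|^2=4\pi^2(u-v)^2P_r(u-x_0)P_r(v-x_0)$, this says

$$\iint\{\bar K(x_0)S(u,v)\}^2\,d\mu_{x_0}d\mu_{x_0}\le\tfrac12.$$

Also $\iint\sin^2(v-u)\,d\mu_{x_0}d\mu_{x_0}=\frac12\{1-|\hat\mu_{x_0}(2)|^2\}\le\frac12$. By (2.2), the cross term averaged against the density $\bar K$ is

$$\int\bar K(x_0)\iint\bar K(x_0)S(u,v)\sin(v-u)\,d\mu_{x_0}d\mu_{x_0}\,dx_0=\int\pi tW^*(t)\sin(t)P_{2r}(t)\,dt.$$

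With $s_1$ in place of $W^*$, the last integral equals $(1-e^{-4r})/2$. This replacement changes it by at most $\|W^*-s_1\|_2\,\|\pi tP_{2r}\|_2=(\gamma r/2)^{1/2}$. Expanding the square, we conclude that

$$\int\bar K(x_0)\iint\{\bar K(x_0)S(u,v)-\sin(v-u)\}^2\,d\mu_{x_0}d\mu_{x_0}\,dx_0\le e^{-4r}+\sqrt2\,\delta^2. \tag{A.16}$$

*Step 3: return to $D_u$.* The definition of $C_{g_u}$ gives

$$\mathrm{Im}\,C_{g_u}(x-u+iy)=\int P_y(x-v)S(u,v)K(v)\,dv.$$

In particular, $\mathrm{Im}\,D_u$ is the Poisson integral of its boundary values. Taking $y=1$ and using (A.14),

$$\bar K(x_0)|\mathrm{Im}\,D_u(x-u)|\le\int P_1(x-v)\,|\bar K(x_0)S(u,v)-\sin(v-u)|\,K(v)\,dv+\Theta(x,x_0).$$

Integrate this against $P_r(x-x_0)\,dx\,\mu_{x_0}(du)\,dx_0$. For the first term on the right, use $P_{r+1}\le2P_r$, the Cauchy–Schwarz inequality and (A.16). For the second, use (A.15). The result is

$$\iint|\mathrm{Im}\,D_u(x)|P_{2r}(x)K(u)\,dx\,du\lesssim\delta^{1/2}+e^{-2r}. \tag{A.17}$$

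Next, because $\Pi$ is an orthogonal projection,

$$\int|\hat g_u(\omega)-\mathbf 1_1(\omega)|^2K(u)\,du=\|\Pi e_\omega-\mathbf 1_1(\omega)e_\omega\|^2=|\lambda(\omega)-\mathbf 1_1(\omega)|.$$

With $y=2r+1$, (A.10) and Jensen's inequality give

$$\int|D_u(2ir)|K(u)\,du\le\int_0^\infty|\lambda-\mathbf 1_1|^{1/2}\,ye^{-y\omega}d\omega\le(\gamma y)^{1/4}\lesssim\delta. \tag{A.18}$$

Kolmogorov's theorem (Duren (1970, Thm. 4.2)) states that the conjugate $\tilde a$ of an integrable function $a$ on the circle satisfies $\int|\tilde a|^{1/2}\lesssim(\int|a|)^{1/2}$. Map the half-plane to the disc with $2ir$ going to the center, so that $P_{2r}(x)\,dx$ becomes normalized arc length. Then

$$\int|D_u|^{1/2}P_{2r}\lesssim\Big\{\int|\mathrm{Im}\,D_u|P_{2r}+|D_u(2ir)|\Big\}^{1/2}.$$

Integrate against $K$, and apply Jensen's inequality, (A.17), (A.18) and $P_r\le2P_{2r}$. We obtain $I(r)\lesssim\delta^{1/4}+e^{-r}$, which is (A.12). $\square$
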